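\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{Vanilla Feedforward Networks as Discretizations of Dynamical Systems: Optimal Depth and General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Li, Ji and Cai proved that leaky-ReLU networks of width $d$ approximate the flow map of every bounded Lipschitz vector field on $\R^d$, uniformly on compact sets. They left open how deep the network must be when $d\ge2$, and whether $\tanh$, softplus, $\sin$, $x^2$ or $\ReLU^2$ can serve as the activation. We prove that, for $d\ge2$, width $d$ and depth $O(\eps^{-d/2})$ give uniform error $\eps$. This holds for every continuous activation that is smooth and non-affine on some interval or has a monotone kink. The order is optimal for piecewise polynomial activations, leaky-ReLU included, even when a larger fixed width is allowed. For $d=1$, each of the five activations above fails. The proof reduces a flow map to a bounded number of univariate maps and evaluates these by bit extraction, without any spare neuron.
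\end{abstract}

\section{Introduction}\label{sec:intro}

Differential equations are a standard language for describing deep networks. A residual block is one forward Euler step for a system $\dot x=v(x,t)$, so a deep residual network resembles a flow map \cite{E,Chen}. Duan, Li, Ji and Cai \cite{Duan} showed that skip connections are not needed for this correspondence. A vanilla feedforward neural network (FNN) with leaky-ReLU activation approximates any such flow map, with only as many neurons per layer as the system has state variables.

Their theorem gives no rate in dimension $d\ge2$. Its proof also depends on the fact that leaky-ReLU networks of width one approximate all monotone functions. The discussion in \cite{Duan} names both the rate and the case of other activations as open problems. We treat them together:
\begin{quotation}
\emph{With which activations, and with how many layers, can an FNN of width $d$ approximate a flow map of $\R^d$ to accuracy $\eps$?}
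\end{quotation}

\textbf{Contribution.}
For $d\ge2$ we prove that $O(\eps^{-d/2})$ layers suffice, under the assumption on the vector field made in \cite{Duan}. The activation needs only a local property: it is smooth and non-affine on some interval, or it has a kink with two slopes of the same sign. This covers leaky-ReLU, the five activations asked about in \cite{Duan}, and also the sigmoid, ELU, GELU and SiLU. A matching lower bound holds for piecewise polynomial activations at every fixed width. Thus the worst-case depth in the theorem of \cite{Duan} is $\Theta(\eps^{-d/2})$, with no logarithmic factor. We also show that the theorem cannot be extended to ReLU, or to $d=1$.

\textbf{Related works.}
The theorem of \cite{Duan} has been used and extended in work on the minimum width for universal approximation \cite{Cai,Li}; see also \cite{Rochau}. Hwang \cite{Hwang} approximates diffeomorphisms of $\R^d$ uniformly with width $d$ for leaky-ReLU, $d+1$ for ReLU, and $d+2$ for general activations. Yang, Zhou and Zhou \cite{Yang} extend his leaky-ReLU width bound to the ELU and SELU families. In continuous time, Cai and Tai \cite{CaiTai} characterize the nonlinear fields that generate all flows together with affine controls. These results concern density and do not give the optimal depth.

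Rates are known for other architectures, including coupling networks \cite{Jin}, narrow neural ODEs \cite{Elam}, and compositions of neural ODEs whose fields are wider networks \cite{RK}. Cheng, Li, Lin and Shen \cite{Cheng} measure complexity by flow time. The exponent $d/2$ goes back to Yarotsky \cite{Yarotsky}, who obtained it for scalar Lipschitz functions and ReLU networks of width $2d+10$ by the bit extraction method of \cite{BMM}. See \cite{SYZ,Nagler} for refinements and \cite{YZ} for polynomial and periodic activations. Those constructions keep intermediate results in spare neurons. At width $d$ every neuron is needed to carry the state, and this is the difficulty addressed here. Our lower bound is the usual VC-dimension argument, as in \cite{Yarotsky}. Other borrowed devices are credited where they occur.

\textbf{Outline.}
Section~\ref{sec:main} contains the theorems and a three-step sketch of the construction. The proofs are in Section~\ref{sec:proof}. Section~\ref{sec:discussion} examines the hypotheses, and Section~\ref{sec:conclusion} concludes.

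\section{Notations and main results}\label{sec:main}

\subsection{Neural networks}

Fix a continuous function $\sigma:\R\to\R$, applied to vectors coordinatewise. A network of width $d$ and depth $L$ is a map $f_L$ given by
\[
f_0(x)=W^{[0]}x+b^{[0]},\qquad f_k(x)=W^{[k]}\sigma(f_{k-1}(x))+b^{[k]},\quad 1\le k\le L,
\]
with $W^{[k]}\in\R^{d\times d}$ and $b^{[k]}\in\R^d$. For $\alpha>0$, $\alpha\ne1$, the leaky-ReLU $\sigma_\alpha(x)$ equals $x$ for $x\ge0$ and $\alpha x$ for $x\le0$.

\begin{assumption}\label{as:sigma}
At least one of the following holds.
\begin{itemize}
\item[(S)] $\sigma$ is $C^\infty$ and not affine on some open interval.
\item[(K)] At some point, $\sigma$ has finite one-sided derivatives that are distinct, nonzero and of the same sign.
\end{itemize}
\end{assumption}

\subsection{Dynamical systems}

Fix $\tau,\lambda>0$. We write $\phi^\tau$ for the flow map $x(0)\mapsto x(\tau)$ of $\dot x=v(x,t)$ in $\R^d$.

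\begin{assumption}\label{as:v}
The field $v$ is measurable in $t$, and $\|v(x,t)\|\le\lambda$ and $\|v(x,t)-v(x',t)\|\le\lambda\|x-x'\|$ for all $x,x'\in\R^d$ and $t\in[0,\tau]$.
\end{assumption}

Every field admitted in \cite{Duan} satisfies this assumption for some $\lambda$.

\subsection{The depth of the discretization}

\begin{theorem}\label{th:main}
Let $d\ge2$, let $\sigma$ satisfy Assumption~\ref{as:sigma}, and let $\Omega\subset\R^d$ be compact. There is a constant $C=C(\sigma,d,\Omega,\tau,\lambda)$ with the following property. For every field satisfying Assumption~\ref{as:v} and every $\eps\in(0,1)$, there is a network $f_L$ of width $d$, with invertible weight matrices, such that
\[
\sup_{x\in\Omega}\|f_L(x)-\phi^\tau(x)\|\le\eps
\qquad\text{and}\qquad L\le C\eps^{-d/2}.
\]
\end{theorem}

If $\sigma$ is a bijection of $\R$, as leaky-ReLU is, then $f_L$ is a homeomorphism of $\R^d$.

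\begin{theorem}\label{th:lower}
Let $\sigma$ be piecewise polynomial with finitely many pieces, let $\Omega$ have nonempty interior, and fix a hidden width $w\ge d$. There is $c>0$ such that the following holds for all small $\eps>0$. If every flow map under Assumption~\ref{as:v} is within $\eps$ on $\Omega$ of a network of hidden width $w$ and depth at most $L$, then $L\ge c\,\eps^{-d/2}$.
\end{theorem}

We sketch the proof of Theorem~\ref{th:main}, with $n\asymp1/\eps$ and $N\asymp n^d$.

\textbf{Step 1. Compress shears.}
A shear is a map $(x,y)\mapsto(x,y+f(x))$ of two coordinates. Suppose that $f$ is assembled from $N$ pieces taken from a fixed finite list. We approximate its shear within any fixed power of $1/N$, using $O(\sqrt N)$ layers. To obtain working space, we shrink $y$, compute on top of it, undo the computation, and magnify $y$ again. This step occupies Sections~\ref{sec:shears}--\ref{sec:fast}.

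\textbf{Step 2. Build monotone maps from shears.}
A bounded number of such shears and of additional layers approximate a monotone map of one coordinate with $N$ pieces (Section~\ref{sec:monotone}). A second coordinate is borrowed and then restored.

\textbf{Step 3. Reduce the flow to univariate maps.}
The flow map is a product of boundedly many maps that each move one coordinate. We approximate each of them within $O(1/n)$ by a bounded number of the maps from Steps 1 and 2 (Section~\ref{sec:reduce}). The total depth is $O(\sqrt N)=O(\eps^{-d/2})$.

\section{Proof of the results}\label{sec:proof}

For the proof of Theorem~\ref{th:main} we fix one of the cases (S) and (K). In case (S), let $a$ be a point of the smooth interval with $\sigma'(a)\sigma''(a)\ne0$. In case (K), let $a$ be the kink and put $\alpha=\sigma'_-(a)/\sigma'_+(a)$.

A function is \emph{PL} if it is continuous and piecewise linear, with finitely many breakpoints in each bounded interval. \emph{Regular} means $C^\infty$ in case (S) and PL in case (K). We fix a regular function $\theta\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{k\in\Z}\theta(x-k)=1$. The letter $\gamma$ denotes a positive integer. All constants may depend on $\sigma$ and $d$.

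\subsection{Preliminary properties of shears}\label{sec:shears}

\begin{definition}[Cost]
A continuous map $\R^d\to\R^d$ has \emph{cost} at most $L$ if it is a locally uniform limit of networks of width $d$ and depth at most $L$.
\end{definition}

Affine maps have cost zero. Cost is subadditive under composition, because composition is continuous for locally uniform convergence. A locally uniform limit of maps of cost at most $L$ has cost at most $L$.

In Sections~\ref{sec:shears}--\ref{sec:monotone}, $x$ and $y$ are two of the coordinates. The others are unchanged and are omitted. Put
\[
S_f(x,y)=(x,y+f(x)),\qquad V_f(x,y)=(x+f(y),y),\qquad \Delta_t(x,y)=(x,ty).
\]
Let $\cs(f)$ be the common cost of $S_f$ and $V_f$. Composition and affine conjugation give
\[
\cs(f+g)\le\cs(f)+\cs(g),\qquad \cs\big(b_1f(b_2x+b_3)+b_4x+b_5\big)\le\cs(f).
\]
The first lemma uses difference quotients of the activation, as in \cite{KL}.

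\begin{lemma}\label{lem:basic}
In case (S), the map $(x,y)\mapsto(x,\sigma(y))$ has cost at most $1$, and $\cs(x^2)\le1$. In case (K), the maps $(x,y)\mapsto(x,\sigma_\alpha^{\pm1}(y))$ have cost at most $1$, and a PL function with $m$ breakpoints has $\cs\le2m$.
\end{lemma}

\begin{proof}
In case (S), as $\delta\to0$,
\[
\frac{\sigma(a+\delta x)-\sigma(a)}{\delta\sigma'(a)}\to x,\qquad
\frac{\sigma(a+\delta x)+\sigma(a-\delta x+\delta^2y)-2\sigma(a)}{\delta^2\sigma'(a)}\to y+\frac{\sigma''(a)}{\sigma'(a)}x^2.
\]
The first limit carries a coordinate through one neuron. The two limits together use only two neurons.

In case (K), $(\sigma(a+\delta y)-\sigma(a))/(\delta\sigma'_+(a))\to\sigma_\alpha(y)$ as $\delta\downarrow0$. Moreover $\sigma_\alpha(x+b)-b\to x$ as $b\to\infty$, and $\sigma_\alpha^{-1}(y)=-\sigma_\alpha(-y)/\alpha$. Applying $\sigma_\alpha$ to $x$, adding the result to $y$, and applying $\sigma_\alpha^{-1}$ to $x$ gives $\cs(\sigma_\alpha)\le2$, as in \cite{Duan}. A PL function with $m$ breakpoints is an affine function plus a combination of $m$ translates of $\sigma_\alpha$.
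\end{proof}

\begin{lemma}\label{lem:chain}
Let $p$ be continuous and $q$ regular. In case (K), assume that $p\circ q$ vanishes at the breakpoints of $q$. Then $\cs(q'\cdot p\circ q)\le2\cs(q)+\cs(p)$.
\end{lemma}

\begin{proof}
With $x_t=x-t\,p(q(x)+ty)$,
\begin{equation}\label{eq:chain}
\Delta_t^{-1}S_{-q}V_{-tp}S_q\Delta_t(x,y)=\Big(x_t,\;y+\frac{q(x)-q(x_t)}{t}\Big).
\end{equation}
Let $t\to0$ with $(x,y)$ in a compact set. If no breakpoint lies between $x$ and $x_t$, the quotient is $q'(x)p(q(x))+o(1)$ by the mean value theorem. Otherwise $x$ is within $O(t)$ of a breakpoint, and both the quotient and $q'(x)p(q(x))$ are $o(1)$. These estimates are uniform.
\end{proof}

For polynomials, limits such as \eqref{eq:chain} are degenerations of plane polynomial automorphisms, a subject studied for example in \cite{EF}.

\begin{lemma}\label{lem:poly}
In case (S), all polynomials $f,\psi,p,q$ satisfy
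\[
\cs(f)\le2\deg f,\qquad \cs\big((\psi\cdot p\circ q)'\big)\le4\cs(q)+2\cs(\psi)+2\cs(p).
\]
\end{lemma}

\begin{proof}
We show by induction that $\deg f\le2^k+1$ implies $\cs(f)\le2^k$. Lemma~\ref{lem:basic} gives $k=0$. Let $m=2^k+1$ and $\deg f\le2m-1$. By taking limits and scaling, we may assume that $f$ is monic of degree $2m-1$. Completing the square in an antiderivative gives $f=qq'+r'$ with $\deg q=m$ and $\deg r<m$. In \eqref{eq:chain}, take $p(y)=y$ and replace $S_{-q}$ by $S_{-q+tr'}$. The limit is $S_f$, and the two non-affine factors have cost at most $2^k$ each.

For the second bound, let $P'=p$. The function $(\psi\cdot p\circ q)'$ is the limit of $t^{-1}\big(P\circ(q+t\psi)-P\circ q\big)'$ as $t\to0$. Apply Lemma~\ref{lem:chain} to both terms.
\end{proof}

A \emph{wave} is a periodic PL function that is odd about some point $x_0$. Its \emph{truncation} to $2^j$ half-periods agrees with it on the $2^j$ half-periods following such a point $x_0$, and vanishes elsewhere. Part (a) below adapts the familiar folding construction \cite{Telgarsky} to shears.

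\begin{lemma}\label{lem:PL}
In case (K), the following hold.
\begin{itemize}
\item[(a)] The truncation to $2^j$ half-periods of a wave with $O(1)$ breakpoints per period has $\cs=O(j+1)$.
\item[(b)] Let $q$ and finitely many $\psi_\nu,h_\nu$ be PL, with $0\le h_\nu\le\eta$. Suppose that $q$ is constant near each point of $Z=\bigcup_\nu(\operatorname{supp}\psi_\nu-[0,\eta])$. Then $f(x)=\sum_\nu\psi_\nu\big(x+h_\nu(q(x))\big)$ satisfies
\[
\cs(f)\le2\cs(q)+\sum_\nu\big(2\cs(h_\nu)+\cs(\psi_\nu)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Normalize the wave $g$ to be odd and $2$-periodic. It is then odd about every integer. Put $g_j=g\mathbf 1_{[0,2^j]}$ and $q(x)=2^j-|x|$. Then $g_{j+1}(2^j+x)=q'(x)g_j(q(x))$ and $g_j(q(0))=0$. Lemma~\ref{lem:chain} gives $\cs(g_{j+1})\le\cs(g_j)+4$.

(b) The map $V_{-h_\nu}S_{t\psi_\nu}V_{h_\nu}$ adds $t\psi_\nu(x+h_\nu(y))$ to $y$. It moves $x$ by $O(t)$ on compact sets, and it fixes every point with $x\notin Z$. Let $G_t$ be the composition of these maps over all $\nu$. Uniformly on compact sets,
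\[
G_tS_q\Delta_t(x,y)=\big(x_t,\;q(x)+t(y+f(x))+O(t^2)\big),
\]
where $x_t=x+O(t)$, and $x_t=x$ if $x\notin Z$. Since $Z$ is closed, compactness gives $q(x_t)=q(x)$ for small $t$. Hence $\Delta_t^{-1}S_{-q}G_tS_q\Delta_t\to S_f$.
\end{proof}

\subsection{Storing a sequence of length $N$ in $O(\sqrt N)$ layers}\label{sec:store}

In this subsection $M$ is a large power of two and $N=M^2$. Functions and sequences depend on $M$ and on the data being stored. Constants depend on neither, so the next definitions concern families. The closure properties below will be used only a bounded number of times.

\begin{definition}[Cheap functions]
In case (S), put $J_\gamma=[-e^{\gamma M},e^{\gamma M}]$. A function $f\in C^\infty(\R)$ is \emph{cheap} if for all $\gamma,r$ there are a constant $C$ and a polynomial $\tilde f$ with
\[
\|f\|_{C^r(J_\gamma)}\le e^{CM},\qquad \cs(\tilde f)\le CM,\qquad \|f-\tilde f\|_{C^r(J_\gamma)}\le e^{-\gamma M}.
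\]
\end{definition}

\begin{lemma}\label{lem:cheap}
In case (S), cheap functions are closed under sums, under $f\mapsto b_1f(b_2x+b_3)$ with $|b_i|\le e^{O(M)}$, and under $(\psi,p,q)\mapsto(\psi\cdot p\circ q)'$. The functions $1,x,x^2$ are cheap. So is every trigonometric polynomial of degree $O(M)$ with coefficients bounded by $e^{O(M)}$.
\end{lemma}

\begin{proof}
The first two closure properties and the claim about $1,x,x^2$ are immediate. For the third property, fix $\gamma,r$. The $1$-neighborhood of $q(J_\gamma)$ lies in some $J_{\gamma'}$ with $\gamma'\ge\gamma$. On $J_{\gamma'}$, the $C^{r+2}$ norms of $\psi,p,q$ are $e^{O(M)}$. By the chain and product rules there is $C'$ such that the result has $C^r(J_\gamma)$ norm at most $e^{C'M}$, and perturbations of the three functions of size $\eta\le1$ in $C^{r+1}(J_{\gamma'})$ change it by at most $e^{C'M}\eta$ in that norm. Choose polynomial approximants with $\eta\le e^{-(\gamma+C')M}$ and apply Lemma~\ref{lem:poly}.

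Next let $T(x)=\sum_{j=1}^Dt_j\sin jx$, with $D=O(M)$ and $|t_j|\le e^{O(M)}$. Then $T=(P\circ\cos)'$ for a polynomial $P$ of degree at most $D$. Put
\[
q_0(x)=1-\frac{x^2}{2^{2m+1}},\qquad q_1(x)=2x^2-1,\qquad \vartheta(x)=2^{m+1}\arcsin\frac{x}{2^{m+1}},
\]
and let $F=P\circ q_1^{\circ m}\circ q_0$. Applying Lemma~\ref{lem:chain} $m+1$ times, each time with a quadratic inner function, gives $\cs(F')\le2D+2(m+1)$. For $|x|<2^{m+1}$ we have $q_0=\cos(2^{-m}\vartheta)$, so $F=P(\cos\vartheta)$ and $F'=\vartheta'\cdot T\circ\vartheta$. If $2^m\ge e^{\gamma M}$, then
\[
\|\vartheta-x\|_{C^{r+1}(J_\gamma)}\le C_re^{3\gamma M}4^{-m}.
\]
Since $\|T\|_{C^{r+1}(\R)}\le e^{O(M)}$, some $m=O(M)$ gives the required accuracy. Finally, with $b=1/D$,
\[
\cos jx=\frac{\sin j(x+b)-\cos jb\,\sin jx}{\sin jb},\qquad \sin jb\ge\frac1{2D}\quad(1\le j\le D).
\]
This reduces a general trigonometric polynomial to a constant and two sine polynomials.
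\end{proof}

\begin{definition}[Cheap sequences]
A sequence $(b_k)_{0\le k<N}$ with $|b_k|\le e^{O(M)}$ is \emph{cheap} in case (S) if $b_k=f(k)$ for a cheap function $f$. It is \emph{cheap} in case (K) if, for every fixed $\rho\in(0,\frac12)$, there is a PL function $f$ with $\cs(f)=O(M)$ that equals $b_k$ on $[k-\rho,k+\rho]$ for each $k$.
\end{definition}

Linear combinations of boundedly many cheap sequences, with coefficients bounded by $e^{O(M)}$, are cheap. Write $k=i_kM+t_k$ with $0\le i_k,t_k<M$. A \emph{table} is a function $T:\{0,\dots,M-1\}\to\R$ with $|T|\le e^{O(M)}$. In case (S), let $\omega(x)=\sin(2\pi x)/(2\pi)$. In case (K), let $\omega$ be the odd $1$-periodic triangular wave equal to $x$ on $[-\frac14,\frac14]$. In both cases $\omega(x)=x+O(x^2)$ near zero.

\begin{lemma}\label{lem:seq}
The sequences $1$, $i_k$ and $t_k$ are cheap. Every table $T$ has an extension to $\R$, with Lipschitz constant $O(M\max|T|)$, such that for every cheap sequence $(b_k)$ the sequences
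\[
T(b_k),\qquad T(t_k)\,b_k,\qquad \omega(b_k)
\]
are cheap.
\end{lemma}

\begin{proof}
\emph{Case (S).} If $p,q$ are cheap and $q(k)=b_k$, then $(\omega\cdot p\circ q)'(k)=p(b_k)$, because $\omega(k)=0$ and $\omega'(k)=1$. So $p(b_k)$ is cheap. We may take $p=\omega$. We may take $p=x^2$, which gives products by polarization. We may also take
\[
p(x)=\operatorname{Re}\sum_{j=0}^{M-1}\widehat T_j\,e^{2\pi\mathrm i jx/M},\qquad |\widehat T_j|\le\max|T|,
\]
the discrete Fourier interpolant of $T$. This is the required extension. It is $M$-periodic, so for $T(j)=j$ it takes the value $t_k$ at $k$. Lastly, $i_k=(k-t_k)/M$.

\emph{Case (K).} The sequence $i_k$ is represented by a PL function with $O(M)$ breakpoints. The sequence $k$ is represented by $x$ plus the truncation to $[-N,N]$ of an odd $1$-periodic wave equal to $-x$ on $[-\rho,\rho]$. Hence $t_k$ is cheap as well.

We claim that $p(b_k)$ is cheap whenever $p$ is PL, $\cs(p)=O(M)$ and $\sup|p|\le P=e^{O(M)}$. Given $\rho$, choose $\eta>0$ with $\rho+4\eta<\frac12$, and let $q$ represent $(b_k)$ on intervals of radius $\rho+4\eta$. Take a fixed odd PL function that equals $x$ for $|x|\le\rho+\eta$ and vanishes for $|x|\ge\rho+2\eta$. Let $\psi$ be the sum of its translates by $0,\dots,N-1$. This is a truncated wave, so $\cs(\psi)=O(\log N)$. With $h=\eta(p+P)/(2P)$, the function
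\[
\psi\big(x+h(q(x))\big)-\psi(x)
\]
equals $h(b_k)$ on $[k-\rho,k+\rho]$. It has $\cs=O(M)$ by Lemma~\ref{lem:PL}(b). This proves the claim.

For $T(b_k)$, use the linear interpolant of $T$, continued by constants. For $\omega(b_k)$, truncate $\omega$ to an interval $[-2^j,2^j]$ containing all $b_k$, with $j=O(M)$. For the product, put $P'=1+\max|b_k|$. Take a PL function $p$ with $O(M)$ breakpoints, bounded by $P'\max|T|$, such that $p(j+s/(4P'))=T(j)s$ for $0\le j<M$ and $|s|\le P'$. Apply it to the cheap sequence $t_k+b_k/(4P')$.
\end{proof}

The next lemma combines bit extraction \cite{BMM,Yarotsky,YZ} with the use of short blocks and a lookup table, as in succinct data structures \cite{Jacobson}. The blocks are what avoids a logarithmic loss.

\begin{lemma}\label{lem:store}
Fix positive integers $C_0,\gamma$. Let $(s_k)_{0\le k<N}$ be integers such that $|s_0|$, $|s_1|$ and all $|s_{k+2}-2s_{k+1}+s_k|$ are at most $C_0$. Then $(s_k)$ is within $N^{-\gamma}$ of a cheap sequence.
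\end{lemma}

\begin{proof}
Let $\ell$ be the largest power of two with $\ell(2C_0+1)^\ell\le M$. Then $\ell$ divides $M$ and $\ell\asymp\log N$. Divide the indices into consecutive blocks of length $\ell$.

First consider integers $z_k$ that are constant on each block, with $|z_k|\le N^3$. For a fixed positive integer $\gamma'$, put $Q=N^{\gamma'+7}$ and
\[
w(i)=\sum_{m=0}^{M/\ell-1}z_{iM+m\ell}\,Q^{-m-1},\qquad 0\le i<M.
\]
Both $w$ and $t\mapsto Q^{\lfloor t/\ell\rfloor}$ are tables, since $Q^{M/\ell}=e^{O(M)}$. Modulo $1$,
\[
Q^{\lfloor t_k/\ell\rfloor}w(i_k)\equiv z_k/Q+O(N^3/Q^2).
\]
Therefore the sequence $Q\,\omega\big(Q^{\lfloor t_k/\ell\rfloor}w(i_k)\big)$ equals $z_k+O(N^6/Q)$. It is cheap by Lemma~\ref{lem:seq} and is within $N^{-\gamma'}$ of $(z_k)$.

Now write $k=k_0+j$, where $k_0$ is the first index of the block containing $k$. Then
\[
s_k=s_{k_0}+j\,(s_{k_0+1}-s_{k_0})+T(\ell z_k+j).
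\]
Here the integer $z_k\in[0,(2C_0+1)^\ell)$ encodes the second differences inside the block, and $T$ is a table with $|T|\le C_0\ell^2$ that returns their contribution at position $j$. The sequences $s_{k_0}$, $s_{k_0+1}-s_{k_0}$ and $z_k$ are constant on blocks and are $O(N^2)$. Replace them by cheap approximants with $\gamma'=\gamma+1$. Since $j=t_k\bmod\ell$, Lemma~\ref{lem:seq} shows that the result is cheap. Its error is $O(M\ell^2N^{-\gamma-1})$, which is at most $N^{-\gamma}$ for large $M$.
\end{proof}

\subsection{Approximating shears with finitely many patterns}\label{sec:fast}

Let $\mathcal P$ be a finite set of regular functions on $[-1,1]$. We say that $f:\R\to\R$ \emph{has patterns in} $\mathcal P$ if the restriction of $f(k+\cdot)-f(k)$ to $[-1,1]$ belongs to $\mathcal P$ for every $k\in\Z$. Such a function is regular and globally Lipschitz.

\begin{proposition}\label{prop:shear}
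For all $\mathcal P$ and $\gamma$ there is $C$ with the following property. If $f$ has patterns in $\mathcal P$ and $N\ge2$ is an integer, then some continuous $\tilde f$ satisfies $\cs(\tilde f)\le C\sqrt N$ and $|f-\tilde f|\le N^{-\gamma}$ on $[-N,N]$.
\end{proposition}

\begin{proof}
It suffices to treat large $N$ and to obtain error $O(N^{-\gamma-1})$. After an integer translation and subtraction of a constant, the interval is $[8,2N+8]$ and $f(0)=0$. On this interval,
\[
f(x)=\sum_{k\ge0}\theta(x-k)\big(f(x)-f(k)\big)+\sum_{k\ge0}\theta(x-k)f(k).
\]
Sort the first sum by pattern. In the second, write $f(k)$ as the sum over $P\in\mathcal P$ of $P(1)$ times the number of occurrences of $P$ at $0,\dots,k-1$. Thus $f$ is a fixed linear combination of sums $\sum_{k\ge0}a_k\chi(x-k)$. In each of them, $\chi$ is a fixed regular function supported in $[-1,1]$, and the $a_k$ are integers with $|a_0|\le1$ and $|a_{k+1}-a_k|\le1$. With $s_k=\sum_{0\le j<k}a_j$, summation by parts turns such a sum into
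\[
\sum_{k\ge0}s_k\big[\chi(x-k+1)-\chi(x-k)\big].
\]
Split the indices modulo $8$, translate and rescale $x$ by the factor $8$, and enlarge $N$ by a bounded factor to a power of four, $N=M^2$. It remains to approximate on $[0,N-1]$ a function
\[
g(x)=\sum_{0\le k<N}s_k\big[\chi(x-k+\tfrac18)-\chi(x-k)\big],
\]
where now $\chi$ is supported in $[-\frac18,\frac18]$ and $(s_k)$ satisfies the hypothesis of Lemma~\ref{lem:store} with an absolute constant $C_0$.

\emph{Case (K).} We realize the sum over even $k$ exactly. The odd indices are treated by exchanging the parities. With all indices in $[0,N)$, put
\[
\psi(x)=\sum_{k\text{ even}}\chi(x-k)-\sum_{k\text{ odd}}\chi(k-x).
\]
This is a truncation of a $2$-periodic wave that is odd about $-\frac12$, so $\cs(\psi)=O(\log N)$. Choose $r=O(\log N)$ with $|s_k|<2^r$, and set $n_k=2^r+s_k\mathbf 1_{\{k\text{ even}\}}$. The parity of $k$ is that of $t_k$. Hence Lemmas~\ref{lem:seq} and~\ref{lem:store} give a PL function $q$ with $\cs(q)=O(M)$ that is constant on each $[k-\frac25,k+\frac25]$, with value within $\frac14$ of $n_k$.

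For $0\le\nu\le r$, let $h_\nu:\R\to[0,\frac18]$ equal $\frac18$ times the $\nu$-th binary digit of $m$ on $[m-\frac14,m+\frac14]$, for each integer $0\le m<2^{r+1}$. We can take $h_\nu-\frac1{16}$ to be a truncated trapezoidal wave of period $2^{\nu+1}$, odd about $-\frac12$. Then $\cs(h_\nu)=O(\log N)$. The function
\[
\sum_{\nu=0}^r2^\nu\big[\psi(x+h_\nu(q(x)))-\psi(x)\big]-2^r\big[\psi(x+\tfrac18)-\psi(x)\big]
\]
equals $(n_k-2^r)[\psi(x+\frac18)-\psi(x)]$ on $[k-\frac25,k+\frac25]$ and vanishes outside these intervals. It is therefore the required sum. By Lemma~\ref{lem:PL}(b), it has $\cs=O(M+\log^2N)=O(M)$.

\emph{Case (S).} The smooth $1$-periodic function
\[
\psi(x)=\sum_{k\in\Z}\int_{x-k}^{x-k+1/8}\chi(t)\,dt
\]
vanishes at distance at least $\frac14$ from $\Z$, and $g=s_k\psi'$ on $[k-\frac12,k+\frac12]$. Fix a smooth function $R$ such that $R-x$ is $1$-periodic and $R=k$ on $[k-\frac25,k+\frac25]$. Lemma~\ref{lem:store} gives a cheap function $p$ with $|p(k)-s_k|\le N^{-\gamma-1}$. Fix $C_1$ with $\|p\|_{C^1([-2N,2N])}\le e^{C_1M}$. The function $(\psi\cdot p\circ R)'$ approximates $g$. We replace $\psi$ and $R$ by cheap functions, keeping their flat parts to exponential accuracy.

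Let $K_D$ be the probability measure on $\R/\Z$ with density proportional to $\cos^{2D}(\pi x)$. It is even, its second moment is $O(1/D)$, and its mass outside any fixed neighborhood of zero is exponentially small in $D$. Put $m=2\gamma+6$ and $\mu=(\delta_0-K_D)^{*m}$. For a fixed smooth $1$-periodic function $h$, we have three facts.
\begin{itemize}
\item The function $h-\mu*h$ is a trigonometric polynomial in $2\pi x$ of degree at most $D$, with bounded coefficients.
\item $\|\mu*h\|_{C^1}=O(D^{-m})$. This follows by iterating the Taylor estimate $\|h-K_D*h\|_{C^j}\le CD^{-1}\|h\|_{C^{j+2}}$.
\item If $h$ is affine on $[x-\frac1{20},x+\frac1{20}]$, then $\mu*h$ and its derivative are $O(e^{-c_1D})$ at $x$, with $c_1=c_1(m)>0$. Indeed, $\mu$ is even, has total mass zero, and has variation $O(e^{-c_1D})$ outside $[-\frac1{20},\frac1{20}]$.
\end{itemize}
Choose an integer $D=O(M)$ with $D\ge M$ and $c_1D\ge(C_1+1)M$. Put $\tilde\psi=\psi-\mu*\psi$ and $\tilde R=R-\mu*(R-x)$. By Lemma~\ref{lem:cheap}, the function
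\[
\tilde g=(\tilde\psi\cdot p\circ\tilde R)'=\tilde\psi'\,p(\tilde R)+\tilde\psi\,p'(\tilde R)\,\tilde R'
\]
is cheap. Let $x\in[0,N-1]$. If $|x-k|\le\frac13$ for an integer $k$, then $\tilde R(x)-k$ and $\tilde R'(x)$ are $O(e^{-c_1D})$. Hence
\[
\tilde g(x)=\tilde\psi'(x)p(k)+O(e^{-M})=g(x)+O\big(N^{-\gamma-1}+N^2D^{-m}+e^{-M}\big).
\]
Otherwise $\tilde\psi(x)$ and $\tilde\psi'(x)$ are $O(e^{-c_1D})$, so $\tilde g(x)=O(e^{-M})$, while $g(x)=0$. In both situations the error is $O(N^{-\gamma-1})$. The polynomial approximant of $\tilde g$ provided by the definition of cheapness completes the proof.
\end{proof}

\subsection{Approximating monotone maps of one coordinate}\label{sec:monotone}

Shears preserve volume, whereas monotone maps of one coordinate generally do not. The next result shows that a bounded number of additional layers can supply the whole change of volume.

\begin{proposition}\label{prop:mono}
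Let $B\ge1$ be an integer, and let $U:\R\to\R$ have all difference quotients in $[1/B,B]$. There is a function $u$ with $\sup|u-U|\le C_B$ and $\Lip(u)\le C_B$ such that, for all $\gamma$ and all integers $N\ge2$, the map $(x,y)\mapsto(u(x),y)$ is within $N^{-\gamma}$ on $[-N,N]^d$ of a map of cost at most $C_{B,\gamma}\sqrt N$.
\end{proposition}

\begin{proof}
After an affine change of the output, $U(0)=0$ and the difference quotients lie in $[1,B^2]$. Put $u(k)=\lfloor U(k)\rfloor$ for $k\in\Z$. Then $\ell_k=u(k+1)-u(k)$ belongs to $\{1,\dots,B^2\}$. For $0\le t\le1$, set $u(k+t)=u(k)+g_{\ell_k}(t)$. Here $g_\ell:[0,1]\to[0,\ell]$ is a fixed regular bijection with slope at least $1$, and with slope exactly $1$ near both ends. In case (K) it is specified below. Both $u$ and $u^{-1}$ have patterns in a finite set depending only on $B$.

We shall construct a map $F$ such that, uniformly for $x\in\R$ and small $|y|$,
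\begin{equation}\label{eq:F}
F(x,y)=\big(x,\;u(x+y)+O(y^2)\big).
\end{equation}
It will consist of $O(1)$ affine maps, coordinate maps from Lemma~\ref{lem:basic}, and shears with patterns in a finite set depending only on $B$.

\emph{Case (S).} Choose a compact interval $I$ with $a$ in its interior, such that $\sigma$ is smooth and $\sigma'\sigma''\ne0$ near $I$. Since $1\le u'\le C_B$, for a large integer $J=J(B)$ the equation
\[
\sigma'(p(x))=\sigma'(a)\,u'(x)^{1/J}
\]
defines a smooth function $p:\R\to I$. Both $p$ and $\sigma\circ p$ have finitely many patterns. Two shears, one application of $\sigma$ and a scaling realize
\[
y\longmapsto\frac{\sigma(p(x)+y)-\sigma(p(x))}{\sigma'(a)}=u'(x)^{1/J}y+O(y^2).
\]
Repeat this $J$ times and then apply $S_u$. The second coordinate becomes $u(x)+u'(x)y+O(y^2)$, which gives \eqref{eq:F}.

\emph{Case (K).} Fix an integer power $\Gamma$ of $\alpha$ with $\Gamma\ge8B^2+1$. Let $g_\ell$ have slope $\Gamma$ on $[\frac14,\frac14+\frac{\ell-1}{\Gamma-1}]$ and slope $1$ elsewhere. Put $\beta_k=(\ell_k-1)/(\Gamma-1)\le\frac18$. Let $\kappa(y)=y$ for $y\le0$ and $\kappa(y)=\Gamma y$ for $y\ge0$. Both $\kappa$ and $\kappa^{-1}$ are multiples of fixed iterates of $\sigma_\alpha^{\pm1}$. For $\beta\ge0$, the function
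\[
H_\beta(y)=\kappa^{-1}\big(\kappa(y)-\Gamma\beta\big)
\]
has slope $\Gamma$ on $[0,\beta]$ and slope $1$ elsewhere. Define $p(x)$ and $\beta(x)$ by linear interpolation of the values
\[
\begin{array}{c|ccccc}
x-k&0&1/2&5/8&7/8&1\\ \hline
p(x)&-1/4&1/4&1/4&-1/4&-1/4\\
\beta(x)&\beta_k&\beta_k&0&0&\beta_{k+1}
\end{array}
\]
Then, for $|y|\le\frac18$,
\[
H_{\beta(x)}(p(x)+y)-H_{\beta(x)}(p(x))=u(x+y)-u(x).
\]
For $x-k\in[0,\frac12]$, this holds because $u-H_{\beta_k}(\cdot-k-\frac14)$ is constant on $[k-\frac18,k+\frac58]$. For $x-k\in[\frac12,1]$, either $\beta(x)=0$ or $|p(x)|=\frac14$, and both sides equal $y$. Now act on $y$ as follows: add $p(x)$, apply $\kappa$, subtract $\Gamma\beta(x)$, apply $\kappa^{-1}$, and add $u(x)-H_{\beta(x)}(p(x))$. The three shears are PL with finitely many patterns, and \eqref{eq:F} holds with no error term.

\emph{Conclusion in both cases.} We may assume that $N$ is large. Put $\delta=N^{-\gamma-3}$ and write $F(x,\delta y)=(x,z)$. A swap, a shear by $-u^{-1}$ and a scaling send $(x,z)$ to
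\[
\Big(z,\;\frac{u^{-1}(z)-x}{\delta}\Big)=(u(x),y)+O(\delta N^2)\qquad(|y|\le N).
\]
For inputs in $[-N,N]^d$, all shears are evaluated at arguments of size $O(N)$. Use Proposition~\ref{prop:shear} to replace each of them, with error at most $N^{-2\gamma-4}$ and cost $O(\sqrt N)$. Apart from the last scaling by $1/\delta$, every exact factor has Lipschitz constant $O(1)$ within a fixed distance of the points it receives. The replacements therefore add an error $O(N^{-2\gamma-4}/\delta)$. The total error is $O(N^{-\gamma-1})$.
\end{proof}

\subsection{Reducing to univariate maps}\label{sec:reduce}

Now $x\in[0,1]^r$ is a vector and $y$ is a scalar. For $B,\Lambda\ge1$, let $\mathcal G_r(B,\Lambda)$ be the set of functions $G_x(y)$ on $[0,1]^r\times\R$ that are $B$-Lipschitz in $x$, have difference quotients in $y$ within $[1/B,B]$, and satisfy $G_x(y)=y$ for $|y|\ge\Lambda$.

For $e\in\{0,1\}$, put $\psi_e(t)=\sum_{i\equiv e\ (2)}\theta(t-i)$, so that $\psi_0+\psi_1=1$. Fix a regular nondecreasing function $\iota_e$ with $\iota_e(t+2)=\iota_e(t)+2$ and $\iota_e=i$ on $[i-\frac34,i+\frac34]$ whenever $i\equiv e\pmod 2$. These four functions have finitely many patterns. Given an integer $n$, a \emph{simple map} fixes $x$ and acts on $y$ by
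\[
y\mapsto y+b\,f(nx_j)\quad\text{with } f\in\{1,\psi_0,\psi_1,\iota_0,\iota_1\},
\qquad\text{or by}\qquad y\mapsto u(ny)/n,
\]
where $u$ is a function provided by Proposition~\ref{prop:mono}.

\begin{lemma}\label{lem:reduce}
For all $r,B$ there is $C$ with the following property. If $\Lambda\ge1$, $n\ge C$ and $G\in\mathcal G_r(B,\Lambda)$, then a composition of at most $C$ simple maps approximates $G$ within $C/n$ on $[0,1]^r\times[-\Lambda,\Lambda]$. All coefficients $b$, and all intermediate values of $y$ for these inputs, are bounded by $C\Lambda n^r$. Proposition~\ref{prop:mono} is used with slope bounds at most $C$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, apply Proposition~\ref{prop:mono} to $U(y)=nG(y/n)$.

Let $r\ge1$ and write $x=(x',s)$ with $s\in[0,1]$. We first embed a translate of $G_x$ in a one-parameter group. Put
\[
W_x(y)=G_x^{-1}(y-2\Lambda)+2\Lambda,\qquad \Phi_x^t(y)=W_x^{-1}\big(W_x(y)+2\Lambda t\big).
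\]
The maps $W_x^{\pm1}$ are the identity outside $[\Lambda,3\Lambda]$. They are $B$-Lipschitz in $y$ and $B^2$-Lipschitz in $x$. Consequently,
\begin{gather}
\Phi_x^t\Phi_x^{t'}=\Phi_x^{t+t'},\qquad \Phi_x^1(y)=G_x(y)+2\Lambda\quad\text{for }|y|\le\Lambda,\label{eq:group}\\
|\Phi_x^t(y)-\Phi_{\hat x}^t(\hat y)|\le B^2|y-\hat y|+2B^3\|x-\hat x\|.\label{eq:lip}
\end{gather}
The constants in \eqref{eq:lip} depend on neither $t$ nor $\Lambda$.

Next, place the slices $s=i/n$ side by side on the $y$-axis. Define
\[
U_{x'}(y)=W_{(x',i/n)}(y-20\Lambda i)+20\Lambda i\qquad\text{if }|y-20\Lambda i|\le10\Lambda,\quad 0\le i\le n,
\]
and $U_{x'}(y)=y$ elsewhere. Both $U$ and its inverse in $y$ belong to $\mathcal G_{r-1}(B^2,\Lambda')$, where $\Lambda'=100n\Lambda$. Put
\[
\Psi_e(y)=U_{x'}^{-1}\Big(U_{x'}\big(y+20\Lambda\,\iota_e(ns)\big)+2\Lambda\,\psi_e(ns)\Big)-20\Lambda\,\iota_e(ns).
\]
If $\psi_e(ns)=0$, then $\Psi_e$ is exactly the identity, whatever the value of $\iota_e(ns)$. Otherwise $\iota_e(ns)$ is an integer $i\in[0,n]$ with $|s-i/n|\le1/n$, and $\Psi_e=\Phi^{\psi_e(ns)}_{(x',i/n)}$ on $[-3\Lambda,3\Lambda]$. In either case, \eqref{eq:lip} gives
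\[
\big|\Psi_e(y)-\Phi_x^{\psi_e(ns)}(y)\big|\le2B^3/n\qquad(|y|\le3\Lambda).
\]
Also, $\Psi_0$ maps $[-\Lambda,\Lambda]$ into $[-\Lambda,3\Lambda]$. Since $\psi_0+\psi_1=1$, \eqref{eq:group} and \eqref{eq:lip} yield
\[
\Psi_1\Psi_0(y)-2\Lambda=G_x(y)+O(1/n)\qquad(|y|\le\Lambda).
\]

The left side consists of seven simple maps and four applications of $U_{x'}^{\pm1}$. The arguments of the latter are at most $7\Lambda+20\Lambda(n+2)<\Lambda'-1$ in absolute value. Replace these four maps by the compositions given by the induction hypothesis. All maps fix $x$, and all exact factors are $B$-Lipschitz in $y$. The accumulated error is thus $O(1/n)$, independently of $\Lambda$, and for large $n$ the perturbed arguments stay in $[-\Lambda',\Lambda']$. The size bounds follow from $\Lambda'n^{r-1}=100\Lambda n^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
We first factor the flow map into maps that move one coordinate, a standard device used for example in \cite{Teshima}. Divide $[0,\tau]$ into $m$ equal intervals, where $e^{\lambda\tau/m}-1\le\frac13$. By Gronwall's inequality, the flow across one interval has the form $\mathrm{id}+g$, with $\Lip(g)\le\frac13$ and $\|g\|\le\lambda\tau/m$. For $0\le j\le d$, put
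\[
F_j=\mathrm{id}+(g_1,\dots,g_j,0,\dots,0).
\]
Each $F_j$ is a homeomorphism with a $\frac32$-Lipschitz inverse. The map $E_j=F_jF_{j-1}^{-1}$ adds the $\frac12$-Lipschitz function $g_j\circ F_{j-1}^{-1}$ to the $j$-th coordinate, and $\mathrm{id}+g=E_d\cdots E_1$. Thus $\phi^\tau$ is a composition of $md$ such maps. Choose $R_0\ge1$, depending only on $\Omega,\lambda,\tau$, such that $[-R_0,R_0]^d$ contains the $1$-neighborhoods of $\Omega$ and of all its intermediate images. Since each $E_j$ is $\frac32$-Lipschitz, it suffices to approximate one such map on this cube within $O(1/n)$ at cost $O(n^{d/2})$.

Call its moving coordinate $y$. Multiply its increment by the PL cutoff that equals $1$ for $|y|\le R_0$, vanishes for $|y|\ge\Lambda:=R_0+4\lambda\tau$, and is linear in between. The new increment is $\frac34$-Lipschitz in $y$. Rescale the other coordinates from $[-R_0,R_0]$ to $[0,1]$. We obtain an element of $\mathcal G_{d-1}(B,\Lambda)$, with $B$ depending only on $R_0$.

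Lemma~\ref{lem:reduce} approximates this element within $O(1/n)$ by at most $J$ simple maps, where $J$ is independent of $n$ and of the field. Each simple map is globally Lipschitz on $\R^d$ with constant $O(n^d)$. There is an integer $N\asymp n^d$ that bounds these constants and the coefficients $b$, and also bounds $|ny|$ and all $|nx_j|$ within distance $1$ of the intermediate points.

Apply Propositions~\ref{prop:shear} and~\ref{prop:mono} with $\gamma=J+2$. They replace each simple map, on those neighborhoods, by a map of cost $O(\sqrt N)$ with error at most $N^{1-\gamma}$. The accumulated error is at most $JN^{J}N^{1-\gamma}=J/N$. For large $n$ the perturbed points therefore remain in those neighborhoods. This gives error $O(1/n)$ at cost $O(n^{d/2})$.

Choose $n\asymp1/\eps$ so that the error for $\phi^\tau$ is at most $\eps/3$. By the definition of cost, a network of depth $O(\eps^{-d/2})$ is within $2\eps/3$ of $\phi^\tau$ on $\Omega$. The network depends continuously on its weights, uniformly on $\Omega$. A small perturbation makes all weight matrices invertible and keeps the error at most $\eps$.
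\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We use the following result of Goldberg and Jerrum \cite{GJ}. Suppose that a family of sets is indexed by $k$ real parameters, and that membership is decided by an algorithm using at most $t$ arithmetic operations and comparisons of real numbers. Then the family has VC dimension $O(kt)$.

\begin{proof}
Consider the sets $\{x:(f(x)-x)_1>0\}$, where $f$ has hidden width $w$ and depth at most $L$. Treating the depth as one more parameter, we have $k,t=O(L+1)$. So their VC dimension is $O((L+1)^2)$.

For some $c_0\in(0,1]$ and every $n$, the set $\Omega$ contains a grid of $n^d$ points $x_i$ with spacing $h=c_0/n$. Fix a smooth function $\zeta\ge0$, supported in the open ball of radius $\frac12$ and equal to a constant $c_1>0$ on the ball of radius $\frac14$, with $\zeta\le\lambda$ and $\|\nabla\zeta\|\le\lambda$. For any signs $\xi_i=\pm1$, the field
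\[
v(x)=h\sum_i\xi_i\,\zeta\big((x-x_i)/h\big)\,e_1
\]
satisfies Assumption~\ref{as:v}, since the summands have disjoint supports. Its flow obeys
\[
\xi_i\big(\phi^\tau(x_i)-x_i\big)_1\ge h\min\{c_1\tau,\tfrac14\}.
\]
Choose $n\asymp1/\eps$ so that the right side exceeds $\eps$. The approximating networks then shatter the grid. Hence $n^d=O((L+1)^2)$, which proves the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}

A motivation for width $d$ in \cite{Duan} is that strictly monotone activations and invertible weights give injective networks. Among piecewise smooth activations of this kind, Theorem~\ref{th:main} leaves only the trivial exception.

\begin{corollary}
Let $d\ge2$, and let $\sigma$ be continuous, strictly monotone, and $C^\infty$ outside a finite set. Networks of width $d$ approximate all flow maps uniformly on compact sets if and only if $\sigma$ is not affine. In that case depth $O(\eps^{-d/2})$ suffices.
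\end{corollary}

\begin{proof}
If (S) fails, then $\sigma$ is PL with nonzero slopes of one sign. It then satisfies (K) unless it is affine. An affine activation gives only affine networks, and these cannot approximate a non-affine flow map on a ball.
\end{proof}

Next we show that neither Assumption~\ref{as:sigma} nor the condition $d\ge2$ can be omitted, even at unlimited depth. The failure of ReLU for $d=1$ was observed in \cite{Duan}. Part (b) below rests on the classical minimum principle for maps with negative Schwarzian derivative \cite{Singer}. Let
\[
\phi(x)=(x_1+x_1^3,x_2,\dots,x_d),\qquad \|x\|\le2.
\]
This is the restriction of a flow map: cut off the field that generates the isotopy $x_1\mapsto x_1+tx_1^3$, $0\le t\le1$.

\begin{proposition}\label{prop:fail}
No network of width $d$ is uniformly within $\frac1{10}$ of $\phi$ in either of the following situations.
\begin{itemize}
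\item[(a)] $d\ge1$, and $\sigma$ is ReLU, $|x|$ or $\max\{-1,\min\{x,1\}\}$.
\item[(b)] $d=1$, and $\sigma$ is $\tanh x$, $\ln(1+e^x)$, $\sin x$, $x^2$ or $\ReLU^2(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $f$ is such a network. Since $\|\phi(x)-\phi(x')\|\ge\|x-x'\|$, the map $f$ separates points at distance at least $1$. So does each hidden state $h=\sigma\circ f_k$.

We claim that no coordinate of $h$ attains a global maximum or minimum value of $\sigma$ at a point $x$ with $\|x\|\le1$. Suppose one does, and consider the homotopy
\[
w\longmapsto h(x+w)-h(x-tw),\qquad \|w\|=1,\quad 0\le t\le1.
\]
It takes values in $\R^d\setminus\{0\}$. At $t=0$ its image lies in a closed half-space through the origin, so it is null-homotopic. At $t=1$ it is odd. This contradicts Borsuk's theorem that an odd map $S^{d-1}\to\R^d\setminus\{0\}$ is not null-homotopic.

On the unit ball, each preactivation therefore stays in one component of the set $\{t:\inf\sigma<\sigma(t)<\sup\sigma\}$. Let $F(t)$ be the first coordinate of $f(te_1)$ for $|t|\le1$, and note that $F(1)>F(-1)$. In (a), $\sigma$ is affine on each component, so $F$ is affine.

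In (b), $\sigma'\ne0$ on each component. There the Schwarzian derivative $\mathcal S\sigma=\sigma'''/\sigma'-\frac32(\sigma''/\sigma')^2$ equals, respectively,
\[
-2,\qquad -\tfrac12\big(1-\sigma'(x)^2\big),\qquad -1-\tfrac32\tan^2x,\qquad -\tfrac{3}{2x^2},\qquad -\tfrac{3}{2x^2}.
\]
All of these are negative. The weights are nonzero, since $F$ is not constant. Hence $F'>0$, and the rule $\mathcal S(p\circ q)=(\mathcal Sp\circ q)(q')^2+\mathcal Sq$ gives $\mathcal SF\le0$. It follows that $(F')^{-1/2}$ is convex, because its second derivative is $-\frac12(\mathcal SF)(F')^{-1/2}$.

In both situations, $F'(t_2)\ge\min\{F'(t_1),F'(t_3)\}$ whenever $t_1<t_2<t_3$. By the mean value theorem, the increment of $F$ over the middle third of $[-1,1]$ is at least the smaller of its increments over the outer thirds. For $t+t^3$ the three increments are $\frac{44}{27},\frac{20}{27},\frac{44}{27}$. Those of $F$ differ from these by at most $\frac15$, a contradiction.
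\end{proof}

The question of \cite{Duan} about these five activations thus has the answer yes for $d\ge2$ and no for $d=1$. In particular, the route through networks of width one taken in \cite{Duan} is not available for them.

Two limitations remain. First, our construction uses singular limits and parameters of high precision. It bounds the number of layers but not the size of the weights, and it makes no claim about numerical stability or training. Second, Theorem~\ref{th:lower} covers only piecewise polynomial activations. It shows that the exponent $d/2$ is optimal for leaky-ReLU, $x^2$ and $\ReLU^2$, and hence for each of the classes (S) and (K) as a whole. We do not claim that it is optimal for an individual transcendental activation such as $\tanh$ or $\sin$.

\section{Conclusion}\label{sec:conclusion}

In dimension $d\ge2$, vanilla networks of width $d$ approximate Lipschitz flow maps uniformly at depth $O(\eps^{-d/2})$, under a local condition on the activation. For leaky-ReLU this determines the exact order of the depth in the theorem of \cite{Duan}. It also shows that requiring the network to have width $d$ and to be a homeomorphism costs only a constant factor in worst-case depth, compared with any larger fixed width.

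\end{document}
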